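# Secure Computation of Randomized Functions Relative to Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semi-honest users wish to compute a finite randomized function. Both may have outputs, and their inputs may have any joint distribution. We ask what they gain from assumptions weaker than oblivious transfer. First we show that a random oracle gives them nothing. Every random oracle protocol with inputs can be simulated, together with the view of an eavesdropper, by an oracle-free protocol with two more rounds. The eavesdropper's query count is polynomial in the rounds, queries, input alphabet sizes and inverse simulation error. Next, for every finite function $f$ with rational probabilities, we construct an oracle that makes $f$ computable and gives nothing more. Relative to it, a finite problem with rational probabilities has polynomial-time protocols of arbitrarily small error if and only if it reduces to $f$ information-theoretically with arbitrarily small error. Infinitely many of these worlds are distinct.

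## I. Introduction

Secure computation lets two users evaluate a function of their data while hiding everything else from each other. For unbounded semi-honest users, Kushilevitz [1] and Beaver [2] determined which deterministic functions admit it. Kilian [3] treated randomized functions with one output. Data [4] extended this to arbitrary input distributions and to asymptotic security, and pointed to randomized functions with two outputs as the main remaining case. That case is much more intricate [5], [6], [7].

Bounded users can compute every function if oblivious transfer (OT) exists [8]. For deterministic functions with one output nothing weaker helps, since any nontrivial function yields OT [9]. With two outputs, there are functions that are neither unconditionally computable nor complete. Two questions arise about them. Can they be computed from one-way functions? And does a protocol for one of them help with another, beyond what information-theoretic reductions give? The expectation that they form infinitely many distinct assumptions is known as the many-worlds conjecture; see [10], [11].

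The first question is studied in the random oracle model [12], [13]. Mahmoody, Maji and Prabhakaran [11] showed that a random oracle is useless for deterministic functions, and extended this to a public-key encryption oracle [14]. Their argument runs through the characterization of [1], [2] and does not cover randomized functions. Haitner, Omri and Zarosim [15] removed the oracle from protocols without inputs.

We answer both questions, in the oracle sense, for randomized functions with two outputs. No characterization of the computable functions is needed. Users are semi-honest throughout, and "computable" means computable with arbitrarily small error.

In Section III we remove the random oracle from any protocol with small input alphabets (Theorem 1). We start from the eavesdropper of Barak and Mahmoody [13], who makes the users' views nearly independent. The obstacle is that her oracle answers carry information about both inputs at once, so neither user can generate them. Our eavesdropper first hides one user's queries among many decoys. The other user can then simulate the exploration alone, and the hidden user afterwards adopts a decoy that fits his input. This last step resembles the likelihood encoder of channel synthesis [16].

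In Section IV we show that, for finite problems with rational probabilities, the implication "if $f$ is computable then so is $g$" holds relative to every oracle exactly when $g$ reduces to $f$ information-theoretically (Theorem 3). The oracle borrows the idea of gradual release from fair exchange [17]. Theorem 4 gives infinitely many distinct worlds.

## II. Preliminaries

**Protocol.** A *problem* is a pair $g=(p_{XY},p_{Z_1Z_2|XY})$ on finite alphabets. Alice gets $X$ and outputs $\hat Z_1$. Bob gets $Y$ and outputs $\hat Z_2$. A *function* is a problem with uniform inputs. One user speaks in each round. A user's view consists of its input, coins, received messages and oracle answers.

**Definition 1.** A protocol is *$\epsilon$-secure* for $g$ against a class of tests if there is a simulator $S_A$ such that no test in the class distinguishes
$$(X,Y,\hat Z_1,\hat Z_2,\mathrm{View}_A)\quad\text{from}\quad(X,Y,Z_1,Z_2,S_A(X,Z_1))$$
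with advantage above $\epsilon$, and likewise for Bob. Simulators and tests have access to the users' oracle, if there is one. Security against all tests is called *statistical*.

Without an oracle, statistical security with $\epsilon=0$ is the two-output form of the Markov chain conditions in [4].

**Definition 2.** A problem $g$ is *trivial* if it has a statistically $\epsilon$-secure protocol for every $\epsilon>0$. It *reduces to* $f$ if this holds when the users may make ideal calls to $f$, with either user in either role. The numbers of rounds and calls may depend on $\epsilon$.

A function is *rectangular* if both users get the same output $c\in\mathcal C$ and $f(c|u,v)=\phi_c(u)\psi_c(v)$. Outputs of calls to such a function count as part of the transcript. With independent inputs, the two views are then independent given the transcript.

**Notation.** Distances between distributions are in total variation. We write $P\approx_\eta Q$ if the distance is $O(\eta)$.

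## III. Secure Computation with a Random Oracle

**Theorem 1.** *Let $\Pi$ be an $r$-round protocol with inputs in $\mathcal X\times\mathcal Y$, in which each user makes at most $T$ queries to a random oracle. Let $\delta>0$. There are an eavesdropper making $\mathrm{poly}(r,T,|\mathcal X|,|\mathcal Y|,1/\delta)$ queries and an $(r+2)$-round protocol $\Pi'$ without an oracle such that the following holds on every input pair. The transcript and outputs of $\Pi'$ are jointly within $\delta$ of the eavesdropper's view $W$ and the outputs of $\Pi$. The view $W$ includes the transcript of $\Pi$.*

We prove a more general statement, which Section IV needs.

### A. Cell Oracles and States

A *cell oracle* has finitely many cells and keeps a *table*, which is a partial assignment of values to cells. A query to a cell in the table returns its value. New cells are treated according to their kind.

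- An *ordinary* cell gets a value from a fixed distribution. A random oracle has only ordinary cells.
- A *flag* gets the value 0.
- An *issuing* cell gets a uniform value from a set of size at least $2^\kappa$. Distinct values name distinct flags, and the named flag is entered with value 1. The run fails if that flag was already present.

Whoever queries an issuing cell records its flag too.

Put $p=2^{-\kappa/2}$. The *weight* of an ordinary entry is its probability, and that of an issuing entry is its probability divided by $p$. A flag has weight $p$ for the value 1 and $1-p$ for the value 0. The weight of a table is the product over its entries.

In the *weighted process*, a query may receive any answer consistent with the table, with the weight of the entries it adds. Suppose tables have $O(N)$ entries. These weights then differ from the true probabilities by $O(Np)$ in total. Hence, from any starting table, a weighted run of $N$ queries is within $\nu=O(N^2p)$ of the true run. For a random oracle, $\nu=0$.

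We compute with the weighted process and treat its weights as probabilities. This costs $O(\nu)$ in each estimate. We will take $\nu$ below all other errors, and we do not display it.

A *process* consists of at most $R$ moves and maintains a public record $W$. There are two kinds of move:

- In a *turn*, one user queries the oracle and publishes a message.
- In a *call*, the users supply inputs to a fixed rectangular function, whose output is published.

After each move an eavesdropper, Eve, runs a *phase*. Her coins, queries and answers are added to $W$, and the cells she records are *exposed*. The next move and the users' behaviour may depend on $W$. Each user records at most $T$ cells.

Let $A$ and $B$ be the users' local states, which include their inputs. Let $t(A)$ and $t(B)$ be their *private tables*, that is, the unexposed parts of their tables. The weight of a run is the product of its coin probabilities, its factors $\phi_c\psi_c$, and the weight of the union of all tables. So, for independent inputs,
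$$P(a,b\mid W)\ \propto\ \alpha(a)\,\beta(b)\,\omega(a,b)\tag{1}$$
for some distributions $\alpha,\beta$. Here $\omega(a,b)=0$ if the private tables disagree. Otherwise it is the reciprocal of the weight of their common part.

A triple $(e,\alpha,\beta)$, where $e$ is the exposed table, is called a *state*. Every state defines a law by (1). Conditioning on the answer to a further query of Eve gives another state.

Let $D$ be the event that the private tables share no cell. On $D$ we have $\omega=1$, and Eve's queries cannot destroy $D$. The *heaviness* of a cell $q$ is $P(q\in t(A)\cup t(B)\mid D)$. A state is *$\theta$-light* if $P(D)>0$ and every cell has heaviness at most $\theta$.

The learner $L(\theta)$ repeatedly queries a heaviest cell, with any fixed rule for ties. It stops when the state is $\theta$-light, when $P(D)=0$, or after $\theta^{-2}$ queries. The next lemma is essentially from [13], and is proved in Appendix A.

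**Lemma 1.** *Let $\theta T\le 1/4$.*

*(a) From any state, the probability that $D$ holds initially and $L(\theta)$ ends in a state that is not $\theta$-light is at most $2\theta T$.*

*(b) In a $\theta$-light state, let $\bar\alpha,\bar\beta$ be $\alpha,\beta$ conditioned on the supports of the marginals of $P(\cdot\mid D)$. Then $P(\cdot\mid D)$ is within $2\theta T$ of $\bar\alpha\times\bar\beta$. Under each of $\bar\alpha$ and $\bar\beta$, any fixed cell lies in the private table with probability at most $2\theta$.*

### B. Decoys

Fix a state $(e,\alpha,\beta)$. Write $a\sim b$ if the two private tables share a cell. Define
$$h(a)=\sum_{b\sim a}\beta(b)\,\omega(a,b),$$
$$\Delta=\sum_a\alpha(a)h(a)+\sum_{a\sim b}\alpha(a)\beta(b)+\sum_{b\sim b'}\beta(b)\beta(b').$$

For an integer $K\ge2$, the *crowded state* $(e,\alpha^*,\beta^*)$ is defined as follows. The distribution $\alpha^*$ is $\alpha$ conditioned on $h(a)\le K^{-2}$. The distribution $\beta^*$ is $\beta^{K+1}$ conditioned on the $K+1$ private tables being pairwise disjoint. The private table of such a tuple is their union.

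After a turn of Alice or a call, Eve's phase has two steps. After a turn of Bob, the roles are exchanged.

1. She secretly draws decoys $B_1,\dots,B_K$ from $\beta$ and runs $L(\theta^3)$ for the crowded state. She answers a query from a decoy's table if possible, and otherwise asks the oracle. Let $F$ be this learner's list of queries and answers.
2. She publishes the decoys and queries the oracle on all their cells. She then runs $L(\theta)$ for the true state of the process. Let $G$ be the record of this step.

The decoys are omitted if the crowded state is undefined.

**Lemma 2.** *Let $(A,B_0)\sim\alpha\times\beta$, with inputs $X$ and $Y$. Run the phase from the table $e\cup t(A)\cup t(B_0)$, counting an overlap as a failure. Put $\eta=\sqrt{|\mathcal Y|/K}+K^2\Delta+\theta KT$. There are channels $q_1,q_2$ with*
$$P_{XYF}\approx_\eta P_{XY}\,q_1(F|X),\qquad P_{XYFG}\approx_\eta P_{XYF}\,q_2(G|F,Y).$$

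*Proof.* We may assume that $\eta$ is small. Write $\mathbf B=(B_0,\dots,B_K)$. Let $E$ be the event that $h(A)\le K^{-2}$ and all $K+2$ private tables are pairwise disjoint. Markov's inequality and a union bound give $P(E^c)=O(K^2\Delta)$. On $E$, the first learner sees an oracle started from the union of $e$ and these tables.

**Alice can generate $F$.** Replace $F$ by a dummy symbol outside $E$. Its law given $(A,\mathbf B)$ is then symmetric in $B_0,\dots,B_K$. The inputs $Y=Y_0,Y_1,\dots,Y_K$ of these states are i.i.d. and independent of $X$.

Let $\hat p$ be their empirical distribution. By symmetry, the law of $Y$ given $(X,F,\hat p)$ is $\hat p$. The expected distance from $\hat p$ to $P_Y$ is at most $\sqrt{|\mathcal Y|/K}$. Hence $P_{XYF}\approx_\eta P_{XF}P_Y$, which is the first claim.

**Bob can generate $G$.** Let $P^*$ be the law (1) of the crowded state. The law of $(A,\mathbf B)$ given $E$ is exactly $P^*(\cdot\mid D)$.

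For pairwise disjoint $b_i$ we have $\omega(a,\mathbf b)=\prod_i\omega(a,b_i)$. Use $\alpha(a)\prod_i\beta(b_i)\omega(a,b_i)$ as the unnormalized mass of $P^*$. The mass on $D$ is $P(E)\ge1/2$, and the mass off $D$ is at most
$$(1+K^{-2})^{K+1}-1=O(1/K).$$
So $(A,\mathbf B,F)$ is within $O(\eta)$ of the result of running $L(\theta^3)$ from $P^*$.

Apply Lemma 1 with table size $(K+1)T$. Up to a further error $O(1/K+\theta^3KT)$, we may assume two things. Given $F$, the states $A$ and $\mathbf B$ are independent. Also, each cell not recorded in $F$ lies in $t(A)$ with probability at most $2\theta^3$.

Now run step 2 after deleting from the oracle's table those cells of $t(A)$ that are not recorded in $F$. This modified run depends only on $(F,\mathbf B)$ and fresh randomness. It agrees with the actual run until it touches a deleted cell. It touches $O(KT+\theta^{-2})$ cells, so the runs differ with probability $O(\theta^3KT+\theta)$.

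Thus, up to error $O(\eta)$, the pair $(B_0,G)$ is independent of $A$ given $F$. The second claim follows. ∎

### C. Removing the Oracle

**Proposition 1.** *Let the inputs be independent and uniform, and let $\delta>0$. Eve can run her phases with $N=\mathrm{poly}(R,T,|\mathcal X|,|\mathcal Y|,|\mathcal C|,1/\delta)$ queries so that the following hold, provided $2^\kappa$ exceeds a suitable polynomial in $N$.*

*(a) Except with probability $\delta$, the event $D$ holds throughout.*

*(b) After each phase, $(W,A,B)$ is within $\delta$ of a law under which $A$ and $B$ are independent given $W$.*

*(c) Some protocol without an oracle, making the same kind of calls, has inputs, transcript and outputs jointly within $\delta$ of the final $(X,Y,W,A,B)$.*

*Proof.* **Parts (a) and (b).** Suppose that the state is $\theta$-light and $D$ holds, as is true initially. By Lemma 1(b), we may take $(A,B)\sim\bar\alpha\times\bar\beta$ at a cost of $2\theta T$.

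Define the *idealized move* by starting from this product and, in a turn, hiding the other user's private table from the oracle. The two private tables it produces are independent. They therefore overlap with probability at most $2\theta T$. Until they overlap, the idealized and actual moves agree.

Every phase ends with $L(\theta)$. By Lemma 1(a), the probability that $D$ ever fails, or that some phase ends in a state that is not $\theta$-light, is $O(\zeta)$, where $\zeta=R\theta T$. This bound does not depend on how Eve uses the decoys. It gives (a), and with Lemma 1(b) it gives (b).

**The state used for the decoys.** Call the record $W$ before a move *good* if its state is $\theta$-light and $P(D\mid W)\ge1/2$. It is good except with probability $O(\zeta)$.

Let $m$ be the value published in the move. Given $m$, the idealized move produces a product law $\alpha_m\times\beta_m$. Eve runs her phase with $(e,\alpha_m,\beta_m)$, omitting the decoys if $W$ is not good or this law is undefined. Her strategy depends only on the process so far.

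By (1), each outcome $(a,b)$ of the idealized move has actual conditional weight
$$\lambda\cdot(\text{idealized probability})\cdot\omega(a,b),\qquad \lambda=\frac{P(D\mid W)}{(\bar\alpha\times\bar\beta)(D)}\ge\frac12.\tag{2}$$
Every actual outcome satisfying $D$ is of this kind. So the actual and idealized laws agree when conditioned on $D$, and on average they are within $O(\zeta)$.

We bound the three terms of $\Delta$, averaging over good $W$ and the idealized $m$.

- By (2), the first is at most twice the probability that $D$ fails after the move. This is $O(\zeta)$.
- The second is at most $2\theta T$, as above.
- After a turn of Alice we have $\beta_m=\bar\beta$, so the third is at most $2\theta T$. After a call, $P(m)\,\beta_m(q\in t(B))\le2\theta$ for every cell $q$. The third term is then at most $\sum_{m,q}P(m)\,\beta_m(q\in t(B))^2\le2\theta T|\mathcal C|$.

Turns of Bob are symmetric. Hence the average of $\Delta$ is $O(\theta T(R+|\mathcal C|))$.

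**Part (c).** The oracle-free protocol builds $W$ piece by piece.

1. For each move, the users draw fresh states from $\bar\alpha$ and $\bar\beta$, conditioned on their own inputs, and perform the idealized move. The speaker samples any new oracle entries privately.
2. They send $F$ and $G$ using the channels of Lemma 2.
3. After the last phase they draw fresh states in the same way and output them.

Undefined conditional laws are replaced by arbitrary ones.

At each stage, the true joint law of the inputs and the extended record is close to the previous true law followed by the prescribed channel. Channels do not increase distance, so these errors add. With $s=\max(|\mathcal X|,|\mathcal Y|)$, their sum is
$$O\Big(R\sqrt{s/K}+RK^2\theta T(R+|\mathcal C|)\Big).$$
Choose first $K$ and then $1/\theta$ to be sufficiently large integers of polynomial size. Eve makes $N=O(R\theta^{-6})$ queries. Finally, require $\nu\le\theta^3$. ∎

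*Proof of Theorem 1.* Add a turn with an empty message, in which the last receiver makes its remaining queries. Apply Proposition 1 with error $\delta/(|\mathcal X||\mathcal Y|)$, and condition on the input pair. The users of $\Pi$ ignore Eve, so she can run all her phases afterwards from the transcript. In $\Pi'$, the speaker sends $m$ and $F$ together, and the other user sends $G$ with its next message. This takes $r+2$ rounds. ∎

The simulation preserves security.

**Lemma 3.** *Let $\Pi'$ use no oracle, apart from calls to a rectangular function. Suppose an eavesdropper on $\Pi$ produces $W$ such that $(X,Y,\hat Z_1,\hat Z_2,W)$ is within $\delta$ of the inputs, outputs and transcript of $\Pi'$. Suppose also that $\Pi$ is $\epsilon$-secure for $g$ against the finitely many tests below, each of which runs the eavesdropper at most once. Then $\Pi'$ is statistically $3(\epsilon+\delta)$-secure for $g$.*

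*Proof.* The tests that read only inputs and outputs show that, in $\Pi'$, these are within $\epsilon+\delta$ of the target law $p$.

Let $p'$ be the law in $\Pi'$. Consider the test that computes $w$ and accepts if
$$p'(y,z_2\mid w,x,z_1)>p(y,z_2\mid x,z_1).$$
A second test first redraws $(y,z_2)$ from $p(\cdot\mid x,z_1)$ and then does the same. On a simulated view of Alice, the two tests accept equally often. So under $p'$ their acceptance probabilities differ by at most $2(\epsilon+\delta)$. This difference is exactly the distance between $p'$ and its redrawn version.

Given her input, output and the transcript, Alice's view in $\Pi'$ is independent of $(Y,\hat Z_2)$. Her simulator can therefore sample the view from its conditional law given $(X,\hat Z_1)$, with total error at most $3(\epsilon+\delta)$. Bob is symmetric. ∎

**Corollary 2.** *Suppose that for every $\epsilon>0$ the problem $g$ has random oracle protocols with $\mathrm{poly}(n)$ rounds and queries that, for each polynomial bound on the tests' queries, are $\epsilon$-secure for large $n$. Then $g$ is trivial.*

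*Proof.* Combine Theorem 1 and Lemma 3. ∎

## IV. Secure Computation When One Function Is Assumed

**Definition 3.** A problem is *computable relative to* an oracle $\mathcal O$ if, for every $\epsilon>0$, it has a protocol and simulators running in time $\mathrm{poly}(n)$ such that every uniform polynomial-time test has advantage at most $\epsilon$ for all large $n$.

Impossibility under this definition also excludes negligible error.

**Theorem 3.** *Let $f$ be a finite function with rational probabilities.*

*(i) If $g$ reduces to $f$, then $g$ is computable relative to every oracle relative to which $f$ is.*

*(ii) There is an oracle relative to which a finite problem with rational probabilities is computable if and only if it reduces to $f$.*

Part (i) is sequential composition [18], which relativizes. For fixed $\epsilon$ the reduction has constant size, and its probabilities may be rounded.

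For (ii) we use the following dichotomy [3], [19]. Either OT reduces to $f$, or $f$ is equivalent by local operations to a rectangular function, its *kernel*. In the first case every problem reduces to $f$ [8], and any oracle relative to which semi-honest OT exists will do [20]. So assume from now on that $f$ is rectangular.

### A. The Oracle

The oracle consists of a PSPACE-complete language and independent random *levels* $k\ge2$.

A *key* of level $k$ consists of a role (1 or 2), an input of $f$ for that role, and a $k$-bit string. A *session* $\pi$ is a pair of $4k$-bit strings. Choose independently:

- a uniform $4k$-bit *name* for each key;
- a uniform $4k$-bit string $\sigma(\pi,j)$ for each session and each $1\le j\le k$;
- an *output* for each pair of keys of roles 1 and 2, drawn from $f$ on their inputs.

A *ticket* $(\pi,j,\sigma)$ of index $j$ is *genuine* if $\sigma=\sigma(\pi,j)$. The ticket $(\pi,0)$ is always genuine. There are four operations, each of which refuses if its conditions fail.

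- $\mathrm{Name}(s)$ returns the name of the key $s$.
- $\mathrm{Test}(\tau)$ tells whether the ticket $\tau$ is genuine.
- $\mathrm{Next}(s,\tau)$ returns the genuine ticket following $\tau$. It requires that $\tau$ be genuine of index $j<k$, that $s$ have role 1 for even $j$ and role 2 for odd $j$, and that the name of $s$ be the corresponding entry of the session.
- $\mathrm{Open}(\tau,\mathit{pad})$ requires that $\tau$ be genuine of index $j\ge2$ and that $\mathit{pad}$ have length at least $2^{k-j}$. It returns the output of the keys named in the session, taking the first such pair if there are several.

The padding ensures that whatever a user can open, an eavesdropper who is one ticket behind can open at twice the cost.

**Protocol.** The users choose random keys of level $n$ containing their inputs, and exchange the names. They alternately call Next and send the resulting ticket. Both open the last ticket.

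**Lemma 4.** *For almost every oracle, this protocol computes $f$ with negligible error against uniform polynomial-time tests.*

The proof is in Appendix B. The next lemma shows that the oracle gives nothing more.

**Lemma 5.** *Let $\Pi$ run in time $T$, and let $\delta>0$. For a suitable $k_0=O(\log(T/\delta))$, there is an eavesdropper running in time $\mathrm{poly}(T/\delta)$ with the following property. For every fixing of the levels up to $k_0$, with the others random, some protocol that uses only ideal calls to $f$ simulates her view and the users' outputs within $\delta$ on every input pair. Constants may depend on the alphabets.*

*Proof.* Eve learns the levels up to $k_0$ by exhaustive search, so we regard them as part of the protocol. Take $k_0\ge\log_2T+3$. We express the higher levels as a process in the sense of Section III.

**Cells.** There is an ordinary *name cell* for each key, and an ordinary *output cell* for each pair of keys of roles 1 and 2. There is a flag for each ticket of positive index. For each key $s$ and ticket $\tau=(\pi,j,\ldots)$ with $j<k$, there is an issuing *link cell* $(s,\tau)$. Its value $\sigma$ issues the ticket $(\pi,j+1,\sigma)$.

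**Turns.** The users run $\Pi$, translating its queries as follows. Name and Test are single queries. For Next, the user checks the conditions using the name cell and the flag, and queries the link cell only if they hold.

For Open, the user checks the index, the padding and the flag. If the session has been *settled* (see below), it uses the settled value. Otherwise it proceeds in three steps.

1. It finds the link cell that issued $\tau$ in its own table or the exposed table. This gives one key and the preceding ticket.
2. It queries the flag of that ticket and finds its link cell in the same way. This gives the other key.
3. It queries the two name cells and then the output cell.

If a search fails, it uses a default answer.

**Settlements.** An unsettled session of level $k$ is *pending* if one of its tickets of index at least $k-\log_2T-1$ has an exposed flag of value 1 that was not issued by an exposed link cell. Before each turn of $\Pi$, pending sessions are settled one at a time, each followed by a phase, until none remains.

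To settle a session, consider each of its two names. If an exposed name cell has that value, the key is public. Otherwise, designate as its holder the user who is more likely to have a private name cell with that value, under the product law of Proposition 1(b). There are two cases.

- If the keys have different holders, they call $f$ on the inputs in their keys.
- Otherwise the single holder, or Alice if both keys are public, queries the two name cells and the output cell and publishes the output.

A holder who lacks the key uses a default. A pending ticket must have been issued by a user, so we may cap the number of settlements at $2T$. The process thus has $O(T)$ moves and tables of size $O(T)$.

Apply Proposition 1 with error $\delta'$, breaking the learners' ties in favour of name cells. A user's table that contains an output cell contains both of its name cells. So a learner queries an output cell only after both name cells. Step 2 of each phase exposes all decoy cells. Hence, after every phase, *every exposed output cell has both name cells exposed*.

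**Running Eve with the actual oracle.** She obtains her answers as follows.

- For a name cell, she uses Name.
- For a link cell, she uses Next. If it refuses, she invents a uniform value.
- For a flag, she answers 1 if she invented the ticket, and otherwise uses Test.
- For an output cell, she privately runs the session with the two keys and opens it. If that session was settled by a call, she instead draws a fresh sample of $f$.
- For the result of a settlement, she opens the pending ticket, with padding of length $2T$.

Repeated queries get their recorded answers. We claim that this experiment can be coupled with the process until one of the following occurs.

1. Two keys of a level above $k_0$ share a name.
2. A ticket is guessed. This means that a genuine ticket's flag is queried before it is issued, or a newly issued ticket is already in the table, or $\Pi$ presents a genuine or invented ticket of positive index that neither user obtained from Next.
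3. The event $D$ fails.
4. In a settlement, the user who was not designated holds the key privately.

Until then, every new name or link value is fresh and uniform, and every flag has the value that the cell oracle gives it. It remains to check Open and the settlements.

*Open is answered correctly.* Suppose Alice opens a genuine ticket of an unsettled session. Her padding has length at most $T$, so the index is at least $k-\log_2T$. This ticket and its predecessor were both issued by users.

Suppose her search for one of their link cells fails. That cell is then private to Bob, so the ticket's flag is in both users' tables. By $D$, the flag was exposed before this turn. The session was therefore pending and would have been settled, a contradiction. So she finds both keys and reads the correct output.

*Settlements have the correct law.* A pending ticket was issued by a user and has index at least 2. So each of the two keys has been used by a user, and each is public or with its designated holder.

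In the case of a call, one name cell is private to Alice and the other to Bob. Nobody can have queried the output cell, since that requires recording both name cells. The session's output is thus a fresh sample of $f$, as in an ideal call. Afterwards the users never query that output cell, and Eve treats it as independent, as the process does. In the other case, both experiments publish the value of the output cell. This proves the claim.

**The exceptional events.** Events 1 and 2 have probability $O(N^22^{-k_0})$. Event 3 has probability at most $\delta'$.

For event 4, let $p_A$ and $p_B$ be the two conditional probabilities of holding a key with the given name. In the process, both users hold one only if $D$ fails or two recorded names collide. Proposition 1(b) therefore gives
$$\mathbb E[p_Ap_B]=O(\delta'+N^22^{-k_0}).$$
Since $\min(p_A,p_B)\le\sqrt{p_Ap_B}$, event 4 has total probability $O\big(T\sqrt{\delta'+N^22^{-k_0}}\big)$.

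Choose $\delta'$ polynomially small, and then $2^{k_0}$ polynomially large. This is possible because $N$ does not depend on $k_0$. Proposition 1(c) now gives the required protocol.

Finally, all records have polynomial length. All of Eve's probabilities come from rational weights by sums over such records, products and quotients, nested to polynomial depth. As in [12], she computes them using the PSPACE oracle, and samples with exponentially small error. ∎

*Proof of Theorem 3(ii).* By Lemma 4 and part (i), every problem that reduces to $f$ is computable relative to almost every oracle.

Suppose $g$ does not reduce to $f$. Then for some $\epsilon_0>0$, no protocol with ideal calls to $f$ is statistically $\epsilon_0$-secure for $g$. Put $\epsilon=\delta=\epsilon_0/10$.

Assume that $g$ is computable for a set of oracles of positive measure. By countability, a single protocol $\Pi$, with fixed simulators and a time bound $T(n)\ge n$, achieves error $\epsilon$ on a set of positive measure.

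Take the eavesdropper of Lemma 5 and the tests of Lemma 3. These tests run in polynomial time with the PSPACE oracle. So there are $n_0$ and a set $\Omega$ of positive measure on which all of them have advantage at most $\epsilon$ for every $n\ge n_0$.

Since $k_0\to\infty$ with $n$, Lévy's zero–one law gives, for large $n$, a fixing of the levels up to $k_0$ under which $\Omega$ has probability at least $1-\delta$. Averaged over the remaining levels, each test has advantage at most $\epsilon+\delta$. Lemmas 5 and 3 then give a protocol with calls to $f$ and statistical error at most $3(\epsilon+2\delta)<\epsilon_0$. This is a contradiction.

There are countably many problems with rational probabilities, so almost every oracle has the stated property. ∎

### B. Infinitely Many Worlds

For $k\ge3$, let $\mathcal X=\mathcal Y=\mathbb Z_{2k}$ and $S=\{0,\dots,k-1\}$. Both users are to output
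$$g_k(x,y)=\begin{cases}(0,x)&\text{if }y-x\in S,\\ (1,y)&\text{otherwise.}\end{cases}$$
The preimages of the outputs, which we call *tiles*, are $2k$ half-rows and $2k$ half-columns. So $g_k$ is rectangular.

**Theorem 4.** *For every $j\ge3$ there is an oracle relative to which $g_j$ is computable with negligible error, and no $g_k$ with $k>j$ is computable.*

*Proof.* By the construction above, it suffices to show that $g_k$ does not reduce to $g_j$. This is Lemma 6 in Appendix B. ∎

**Remark.** The eavesdropper's cost is polynomial in the input alphabet sizes. Our results therefore concern a single instance of a problem, and do not address the rates for long input blocks studied in [4].

## Appendix A: Proofs Omitted from Section III

*Proof of Lemma 1.* (a) Given the record and $D$, each query lands in a private table with probability above $\theta$. At most $2T$ queries can do so. The expected number of queries made while $D$ holds is therefore at most $2T/\theta$. Since $D$ persists, Markov's inequality gives the claim.

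(b) Let $d(a)=\bar\beta\{b:b\not\sim a\}$, define $d(b)$ likewise, and put $Z=(\bar\alpha\times\bar\beta)(D)$. All these numbers are positive, and
$$P(b\mid D)=\bar\beta(b)\,d(b)/Z.$$
By symmetry, suppose the least of all the values $d(\cdot)$ is attained at a state $a$ of Alice. Lightness gives $P(B\sim a\mid D)\le\theta T$. Summing the displayed identity over $b\sim a$ and over $b\not\sim a$ gives
$$\theta T\ge\frac{(1-d(a))\,d(a)}{Z},\qquad 1-\theta T\le\frac{d(a)}Z.$$
Hence $1-d(a)\le\theta T/(1-\theta T)\le2\theta T$.

It follows that $Z\ge1-2\theta T$, which is the distance bound. It also follows that $\bar\beta(b)\le2P(b\mid D)$, and likewise for $\bar\alpha$. This gives the bound for a fixed cell. ∎

## Appendix B: Proofs Omitted from Section IV

*Proof of Lemma 4.* Given $(u,c)$, Alice's simulator picks a fixed $v_c$ with $\psi_c(v_c)>0$. It runs the protocol on $(u,v_c)$ up to $n$ times, and returns Alice's view in the first run with output $c$. Averaged over the oracle, it fails with probability $2^{-\Omega(n)}$.

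Fix a test making polynomially many queries, and average over the oracle. Given the inputs and $c$, the real and simulated views both consist of a random key of Alice, random names, random tickets and $c$. Except with probability $2^{-\Omega(n)}$, all of the following hold:

- no names or chosen keys collide;
- the test never submits Bob's key or a key from a discarded run;
- it never submits a genuine ticket of positive index that it has not been given.

Opening a session requires a Next under each of its keys. So the only session with Bob's name that the test can open is the one in the view. Every other answer is determined by what the test has seen, or is fresh with the same law in both experiments. The averaged advantage is thus $2^{-\Omega(n)}$. Bob is symmetric.

Let $a_n(\mathcal O)$ be the signed advantage for a fixed oracle. It is the mean of a $[-1,1]$-valued experiment with polynomially many queries. Multiplying the test's output by an independent run of this experiment gives another such test. Therefore $\mathbb E[a_n(\mathcal O)^2]=2^{-\Omega(n)}$. Markov's inequality, the Borel–Cantelli lemma and the countability of the tests finish the proof. ∎

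**Lemma 6.** *For $k\ge3$, the function $g_k$ does not reduce to any rectangular function with fewer than $4k$ outputs.*

*Proof.* Let $\mathcal L$ be the space of matrices that are constant on each tile. Let $p_0\otimes q_0$ be the uniform law, and let $p_z\otimes q_z$ be the uniform law on the tile $z$. Constants below depend only on $k$.

**The only product laws in $\mathcal L$ are these.** The support $I\times J$ of such a law is a union of tiles. Suppose it contains two. Distinct half-rows have distinct column sets, so a rectangle containing two half-rows meets, and hence contains, a half-column. The reverse case is symmetric. Thus $I$ and $J$ each contain an arc of length $k$.

For $x\in I$, the arc $x+S$ lies in $J$ whenever it meets $J$. At most one such arc misses $J$, so $|J|>k$. Symmetrically, $|I|>k$. Now every arc meets $J$, so $J\supseteq I+S=\mathbb Z_{2k}$, and likewise for $I$. Both factors of the law are then constant on all arcs of length $k$, hence uniform.

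**Linear independence.** A matrix in $\mathcal L$ of the form $u(x)+v(y)$ is constant, again because the arcs overlap. Put
$$M_z=(p_z-p_0)\otimes(q_z-q_0).$$
If $\sum_z\lambda_zM_z=0$, then $\sum_z\lambda_z\,p_z\otimes q_z$ has that form, so all the $\lambda_z$ are equal. Every proper subset of the $M_z$ is therefore linearly independent.

**The posterior process.** Take a statistically $\epsilon$-secure protocol with calls, and split its messages into bits. Every step then has fewer than $4k$ outcomes. The posterior $\mu=p\otimes q$ of the inputs is a martingale, and so are $p$ and $q$. Denoting increments by $d$, each step satisfies
$$\mathbb E[dp\otimes dq]=0.\tag{3}$$

Privacy against Alice makes the final posterior constant on half-rows, up to mean error $O(\epsilon)$. Privacy against Bob does the same for half-columns. Its Euclidean distance from $\mathcal L$ thus has mean and mean square $O(\epsilon)$.

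Fix a small constant $\rho>0$. Call a posterior *stray* if it is farther than $\rho$ from the uniform law and from every tile law. By compactness, stray product laws are bounded away from $\mathcal L$. By Doob's inequality, one occurs with probability $O(\epsilon)$.

Stop the process when it first leaves the $\rho$-ball around the uniform law. Up to then, each outcome of a step stays in the ball, strays, or *jumps* near a tile law. A jump to the tile $z$ has $dp\otimes dq=M_z+O(\rho)$. The jumps available in one step involve a proper subset of the tiles. So for small $\rho$, linear independence and (3) give
$$P(\text{jump})=O\Big(P(\text{stray})+\mathbb E\big[\|dp\|^2+\|dq\|^2;\ \text{stay}\big]\Big).\tag{4}$$

For an outcome that stays,
$$d\mu=dp\otimes q_0+p_0\otimes dq+O(\rho)\big(\|dp\|+\|dq\|\big).$$
The main term has the form $u(x)+v(y)$ and sums to zero, so it lies in $\mathcal L$ only if it vanishes. Hence the component of $d\mu$ orthogonal to $\mathcal L$ has norm $\Omega(\|dp\|+\|dq\|)$.

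The expected squares of these orthogonal components, summed over all steps, are at most the final mean square distance from $\mathcal L$. This is $O(\epsilon)$. Summing (4) shows that the posterior leaves the ball with probability $O(\epsilon)$.

If it stays in the ball, then $Y$ is nearly uniform given Alice's view, and her output is wrong with probability at least $1/3$. This is impossible for small $\epsilon$. ∎
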